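\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,amsthm,amsfonts,amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{High-Order Oracle Complexity of Strongly Convex Optimization\\ and the Cotype of the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A norm that admits a strongly convex function with a Lipschitz gradient is Euclidean, up to a factor determined by the condition number. If instead the $k$-th derivative is Lipschitz for some $k\geq2$, there is no such obstruction, and the function class is nonempty in every norm. This note asks how its oracle complexity depends on the norm. For unconditional norms in unrestricted dimension, we show that the answer is $(\mu_kD^{k-1}/\lambda)^{\alpha+o(1)}+\Theta(\log\log(1/\epsilon))$ with $1/\alpha=k+(k+1)/q$. Here $q$ is the cotype index of the norm, $\mu_k$ is the Lipschitz constant, $\lambda$ is the strong convexity parameter and $D$ is the initial distance to the optimum. No uniform convexity of the norm is needed, because a single Hessian supplies a substitute. For instance, $\ell_1$ and the nuclear norm have the Euclidean exponent $\frac{2}{3k+1}$ with no dependence on the dimension, whereas in $\ell_1$ no method that relies only on quadratic growth can improve on the exponent $\frac1k$.
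\end{abstract}

\section{Introduction}

Suppose that $f$ is $\lambda$-strongly convex, that its $k$-th derivative is $\mu_k$-Lipschitz for some $k\geq2$, and that its minimizer lies within distance $D$ of a given point. Extending \cite{ASS}, Kornowski and Shamir \cite{KS} showed that minimizing $f$ to accuracy $\epsilon$ takes, up to logarithmic factors, on the order of
\[
\kappa^{\frac{2}{3k+1}}+\log\log(1/\epsilon)~,\qquad \kappa:=\frac{\mu_kD^{k-1}}{\lambda}~,
\]
calls to a $k$-th order oracle. Matching bounds are now also known under H\"older smoothness and uniform convexity \cite{SJM,BB,Bai}. All of these lower bounds are for the Euclidean norm.

In first-order optimization there is a good reason to focus on that norm. If $\lambda\norm{h}^2\leq\nabla^2f(x)[h,h]\leq\mu_1\norm{h}^2$ at even one point, then $\norm{\cdot}$ is within a factor $\sqrt{\mu_1/\lambda}$ of a Euclidean norm. So for a fixed condition number and $p\neq2$, high-dimensional $\ell_p$ contains no such functions (see \cite{DG}). The class of \cite{KS} is different, since it does not bound the Hessian from above. A steep enough quadratic is strongly convex in any prescribed norm, and its $k$-th derivative is constant. It therefore makes sense to fix $\kappa$, let the dimension grow, and ask which property of the norm determines the exponent.

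For unconditional norms we show that this property is the (Rademacher) cotype. Cotype index $q\in[2,\infty]$ corresponds to the exponent
\[
\alpha_q:=\frac{1}{k+(k+1)/q}~,
\]
which ranges from $\alpha_2=\frac{2}{3k+1}$ to $\alpha_\infty=\frac1k$. For $\ell_p$ and Schatten-$p$ norms, $1\leq p\leq\infty$, the exponent is $\alpha_{\max\{p,2\}}$.

The closest earlier work concerns highly smooth functions that are merely convex \cite{SJM,ABJS,CGM}. In particular, Contreras, Guzm\'an and Mart\'inez-Rubio \cite{CGM} give nearly optimal methods in all $\ell_p$ norms. Restarting them yields the term $\kappa^{\alpha_{\max\{p,2\}}}$ for $p>1$, and the same term with additional $\log d$ factors for $p=1$. This leaves two issues. First, their hard functions are not strongly convex. For $p>2$, every strongly convex function has polynomially large range on the unit ball, so adding a regularizer changes the exponent. Second, their acceleration needs a uniformly convex regularizer, and $\ell_1$ has no dimension-free one. We resolve the first issue with a new hard function, and the second by building the regularizer from a Hessian of $f$. Restarting turns out to be nearly optimal for $p>1$. For $p=1$ in unrestricted dimension, it loses a power of $\kappa$.

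\section{Main results}

Fix $k\geq2$. Throughout, $c,C$ denote positive constants that depend only on $k$ and may change between occurrences. Let $X=(\reals^d,\norm{\cdot})$ be a normed space with dual norm $\norm{\cdot}_*$, and measure tensors in the induced operator norm. We consider functions whose minimizer $x^*$ satisfies $\norm{x^1-x^*}\leq D$ for a given point $x^1$, and such that for all $x,y,h$,
\[
\nabla^2f(x)[h,h]\geq\lambda\norm{h}^2~,\qquad\norm{\nabla^kf(x)-\nabla^kf(y)}\leq\mu_k\norm{x-y}~.
\]
The oracle returns $f(x),\nabla f(x),\dots,\nabla^kf(x)$. An algorithm knows the norm and the parameters, and chooses each $x^t$ deterministically from the answers at $x^1,\dots,x^{t-1}$. Let $T(X)$ be the least $T$ for which some algorithm guarantees $f(x^T)-f(x^*)\leq\epsilon$ on this class. The natural unit of accuracy is $\epsilon_0:=\lambda(\lambda/\mu_k)^{2/(k-1)}$. All results are stated under the following assumption.

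\begin{assumption}\label{as}
\begin{enumerate}
\item (The starting point is far) $\kappa\geq C$ for a sufficiently large $C$.
\item (The target is accurate) $\epsilon\leq c\,\epsilon_0$ for a sufficiently small $c$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:lower}
There is $d_0=d_0(\kappa)$ such that for every $q\in[2,\infty]$, if $X$ has a subspace that is $\sqrt2$-isomorphic to $\ell_q^{d_0}$, then
\[
T(X)\geq c\left(\frac{\kappa^{\alpha_q}}{\log^3\kappa}+\log\log\frac{\epsilon_0}{\epsilon}\right)~.
\]
The first term is already required to reach any accuracy below $\lambda D^2/22$.
\end{theorem}

The subspace need not be complemented. By Dvoretzky's theorem, the case $q=2$ applies to every norm of large enough dimension, so no norm has a smaller exponent than the Euclidean one.

For the upper bound, recall that a norm on $\reals^m$ is \emph{unconditional} if it is invariant under sign changes of the coordinates. Such a norm is \emph{$q$-concave} if for all finite families of vectors,
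\[
\Big(\sum_j\norm{x^j}^q\Big)^{1/q}\leq\Big\|\Big(\sum_j|x^j|^q\Big)^{1/q}\Big\|~,
\]
with operations on the right taken coordinatewise. It is \emph{$q$-convex} if the reverse inequality holds. For example, $\ell_p$ is $q$-concave for all $q\geq p$.

\begin{theorem}\label{thm:upper}
Suppose that $2\leq q<\infty$ and $X$ is a subspace of a space with a $q$-concave unconditional norm, or that $q=\infty$ and $X$ is arbitrary. Then
\[
T(X)\leq C\kappa^{\alpha_q}\log\kappa+\log_k\log\frac{\epsilon_0}{\epsilon}~.
\]
\end{theorem}

The bound involves neither the dimension nor the size of the derivatives at $x^*$. With $q=2$ it covers every norm of the form $\norm{Ax}_1$. For high-dimensional $\ell_p$, the two theorems match up to a factor $\log^4\kappa$, uniformly in $p\in[1,\infty]$.

A Banach space has \emph{cotype} $q$ if $(\sum_j\norm{x^j}^q)^{1/q}$ is bounded by a fixed multiple of $\mathbb{E}\norm{\sum_j\pm x^j}$, the signs being independent and uniform. Its \emph{cotype index} is the infimum of such $q$.

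\begin{corollary}\label{cor}
Consider an infinite-dimensional Banach space with a $1$-unconditional basis and cotype index $q$, and let $X_d$ be the span of its first $d$ basis vectors. Then as $\kappa\to\infty$,
\[
\sup_d T(X_d)=\kappa^{\alpha_q+o(1)}+\Theta\left(\log\log\frac{\epsilon_0}{\epsilon}\right)~.
\]
\end{corollary}

Restart arguments, including that of \cite{KS}, use strong convexity only through the quadratic growth condition $f(x)-\min f\geq\frac\lambda2\,\mathrm{dist}(x,\arg\min f)^2$. The next result shows that Theorem \ref{thm:upper} cannot be obtained this way.

\begin{theorem}\label{thm:growth}
Replace strong convexity by convexity and quadratic growth, with $D$ bounding the distance to the set of minimizers. Then in $\ell_1^d$, for $d$ large enough, the complexity is at least $c\kappa^{1/k}/\log^3\kappa$.
\end{theorem}

Our last result treats matrix norms, which are not unconditional.

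\begin{theorem}\label{thm:schatten}
For $p\in[1,\infty]$, the conclusion of Corollary \ref{cor} holds with $q=\max\{p,2\}$ when $X_d$ is the space of $d\times d$ matrices with the Schatten-$p$ norm.
\end{theorem}

\begin{remark}
We count only oracle calls, and the lower bounds are proved for deterministic algorithms. We do not know whether Corollary \ref{cor} extends to all Banach spaces, although its lower bound does.
\end{remark}

The idea of the lower bound is as follows. As usual, we want a function of $y_0,\dots,y_n$ that reveals one coordinate per query. To be strongly convex in $\ell_\infty$ while hiding the later coordinates, it should agree with $\sum_iy_i^2$ near the origin. However, that term costs about $n$ at the all-ones vector $\one$, which would leave only the exponent $\frac{1}{k+1}$. We therefore let the term $y_i^2$ \emph{switch} to $(y_i-y_j)^2$, for a suitable $j>i$, once $y_i,\dots,y_j$ are all positive and comparable. The new term vanishes at $\one$. The pairs $(i,j)$ form a tree of logarithmic depth, so strong convexity survives whichever switches are on.

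For the upper bound, the Hessian at any one point defines a Euclidean norm that dominates $\sqrt\lambda\norm{\cdot}$. The two norms may be arbitrarily far apart, but high-order smoothness keeps them within $\mathrm{poly}(\kappa)$ of each other in the direction of $x^*$. Interpolating a fraction $1/\log\kappa$ of the way towards the Hessian norm thus changes the distance to $x^*$ by only a constant factor, and it produces a uniformly convex norm.

Sections \ref{sec:lower} and \ref{sec:upper} contain the proofs of Theorems \ref{thm:lower} and \ref{thm:upper}. The other statements are deduced in Appendix \ref{app}.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We construct one switch in subsection \ref{sub:switch} and assemble the switches in subsection \ref{sub:chain}. Subsection \ref{sub:embed} places the result inside $X$, subsection \ref{sub:oracle} hides it from the algorithm, and subsection \ref{sub:finish} fixes the parameters. In the first two subsections, norms of derivatives are operator norms with respect to $\ell_\infty$.

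\subsection{A single switch}\label{sub:switch}

A switch is a smoothed maximum of slightly staggered pieces, in the tradition of \cite{NY,GKNS}. We need a smoothing that is homogeneous and ignores small arguments exactly. Given $J\geq2$ and $R\geq4$, put $\nu=k+2+\lceil\log_2J\rceil$. For $z\in\reals^J$ with $\max z>0$, let $S(z)$ be the unique $t>0$ with
\[
\sum_{l=1}^J\left(1-R+Rz_l/t\right)_+^\nu=1~.
\]
Call $z_l$ \emph{active} if $z_l\geq(1-1/R)\max z$.

\begin{lemma}\label{lem:max}
$S$ is $C^{k+1}$ and is the restriction of a convex, nondecreasing, positively homogeneous function. Moreover:
\begin{enumerate}
\item $\max z\leq S(z)\leq\frac43\max z$, and $\sum_l\partial_lS(z)\geq1$.
\item Near $z$, the function $S$ depends only on the coordinates that are active at $z$.
\item $\norm{\nabla^jS(z)}\leq C(\nu R/S(z))^{j-1}$ for $1\leq j\leq k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
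$S$ is the gauge of the convex, downward closed set $\{z:\sum_l(1-R+Rz_l)_+^\nu\leq1\}$, and it is $C^{k+1}$ by the implicit function theorem. Every summand in the defining equation is at most $1$ and some summand is positive, which gives the bounds on $S$. Euler's identity gives $S=\sum_lz_l\partial_lS\leq S\sum_l\partial_lS$. The summand of an inactive coordinate vanishes near $z$, which proves item 2.

For item 3, assume by homogeneity that $S(z)=1$, and let $u_l=(1-R+Rz_l)_+$, so that $\sum_lu_l^\nu=1$. Fix $h$ with $\norm{h}_\infty\leq1$ and write $S(z+\frac{a}{\nu R}h)=1+\frac{b(a)}{\nu R}$. Then $\Gamma(a,b(a))=1$, where
\[
\Gamma(a,b)=\sum_l\omega_l(a,b)_+^\nu~,\qquad\omega_l(a,b)=1-R+R\cdot\frac{z_l+ah_l/(\nu R)}{1+b/(\nu R)}~.
\]
Consider partial derivatives of orders $1,\dots,k+1$ at $(0,0)$. Summands with $u_l=0$ contribute nothing. If $u_l>0$, then $z_l\in[\frac34,1]$ and the partial derivatives of $\omega_l$ are bounded by $C/\nu$. By the chain rule and H\"older's inequality, those of $\Gamma$ are bounded by
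\[
C\sum_lu_l^{\nu-k-1}\leq CJ^{(k+1)/\nu}\leq C~.
\]
Also $-\partial_b\Gamma(0,0)=\sum_lu_l^{\nu-1}z_l\geq\frac34$. Implicit differentiation gives $|b^{(j)}(0)|\leq C$, that is, $|\nabla^jS(z)[h,\dots,h]|\leq C(\nu R)^{j-1}$. Polarization completes the proof.
\end{proof}

We also need a function of two variables that detects when they fail to be positive and comparable. Let
\[
\rho(a,b)=\sqrt{1+a^2+b^2}~,\qquad N(a,b)=4\rho(a,b)-3(a+b)~.
\]

\begin{lemma}\label{lem:N}
\begin{enumerate}
\item $N(a,a)\leq4$ for $a\geq0$. For all $a,b$, we have $N(a,0)\geq\sqrt{1+a^2}$ and $\max\{N(a,b),N(a,0)\}\geq\rho(a,b)/4$.
\item Wherever $N\geq\frac1{20}\sqrt{1+(a-b)^2}$, we have $N\geq c\rho$ and $\nabla^2(N^2)\succeq cI$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two bounds follow from $4\sqrt2<6$ and $a\leq\sqrt{1+a^2}$. Since $N(a,b)\geq\rho(a,b)-3|a|$, we get $N(a,b)+3N(a,0)\geq\rho(a,b)$, which gives the third.

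For item 2, if $a+b\leq0$ then $N\geq4\rho$. Otherwise $N>0$ implies $(a+b)^2<\frac{16}9\rho^2$. As $\rho^2=1+\frac12(a+b)^2+\frac12(a-b)^2$, this gives $1+(a-b)^2>\rho^2/9$, so $N\geq\rho/60$. Next, for $h\in\reals^2$ decompose $(0,h)=\tau\cdot(1,a,b)/\rho+h^\perp$ orthogonally in $\reals^3$. Then
\[
\nabla^2N[h,h]=4\norm{h^\perp}_2^2/\rho~,\qquad\big|\nabla N[h]-\tau N/\rho\big|\leq5\norm{h^\perp}_2~.
\]
Hence $\frac12\nabla^2(N^2)[h,h]=(\nabla N[h])^2+N\nabla^2N[h,h]\geq c(\tau^2+\norm{h^\perp}_2^2)=c\norm{h}_2^2$.
\end{proof}

Fix a smooth convex $\chi:\reals\to[0,\infty)$ such that $\chi(a)=a^2$ for $|a|\leq2^{14}$ and $\chi''$ is compactly supported. For $m\geq1$, $y=(y_0,\dots,y_m)$ and $1\leq l\leq m$, define
\[
A_l=128\left(2-\tfrac lm\right)N(y_0,y_l)_+^2~,\qquad B_l=(y_0-y_m)^2+(y_0-y_l)^2+\sqrt{1+y_0^2}~.
\]
The switch of length $m$ is
\[
\psi_m(y)=\chi(y_0)+S\left(2^{13},A_1,\dots,A_m,B_1,\dots,B_m\right)~,\qquad J=2m+1,\quad R=4m~.
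\]

\begin{lemma}\label{lem:switch}
$\psi_m$ is $C^{k+1}$ and satisfies:
\begin{enumerate}
\item $\nabla^2\psi_m(y)[h,h]\geq c\,(|h_0|-|h_m|)_+^2$.
\item $\norm{\nabla^{k+1}\psi_m(y)}\leq C(m\log 2m)^k$.
\item $\psi_m(a\one)\leq C(1+a)$ for $a\geq0$. Also $\psi_m(y)\geq(y_0-y_m)^2$, and $\psi_m(y)\geq128y_0^2$ if $y_m=0$.
\item $\psi_m(y)-y_0^2$ is constant near the origin. Near any point with $y_t=\dots=y_m=0$, where $1\leq t\leq m$, it depends only on $y_0,\dots,y_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:max}, only active pieces matter locally. If $A_l$ is active, then $A_l\geq\frac34B_l\geq\frac34(1+(y_0-y_l)^2)$, so Lemma \ref{lem:N}.2 applies at $(y_0,y_l)$. In particular all active pieces are smooth near $y$, and $\psi_m$ is $C^{k+1}$.
\begin{enumerate}
\item Since $S$ is convex and nondecreasing,
\[
\nabla^2\psi_m[h,h]\geq\chi''(y_0)h_0^2+\sum_{Q\text{ active}}\partial_QS\cdot\nabla^2Q[h,h]~,
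\]
with nonnegative weights $\partial_QS$ that sum to at least $1$. An active $A_l$ has $\nabla^2A_l[h,h]\geq ch_0^2$, and $\nabla^2B_l[h,h]\geq2(h_0-h_m)^2$ always. This proves the claim unless the constant piece is active. In that case $2^{13}\geq\frac34B_1\geq\frac34|y_0|$, so $\chi''(y_0)=2$.

\item Each active piece $Q$ satisfies $\norm{\nabla Q}\leq C\sqrt Q\leq C\sqrt S$, and $\norm{\nabla^jQ}\leq C$ for $2\leq j\leq k+1$. For $B_l$ this is immediate. For $A_l$ it follows from $\norm{\nabla^j(N^2)}\leq C\rho^{2-j}$ and $N\geq c\rho$. Expand the $(k+1)$-th derivative by the chain rule. The term containing $\nabla S$ is at most $C$. Since $S\geq1$, each term containing $\nabla^iS$ with $2\leq i\leq k+1$ is at most $C(\nu R/S)^{i-1}S^{i/2}\leq C(\nu R)^k$. Finally, $\nu R\leq Cm\log2m$ and $|\chi^{(k+1)}|\leq C$.

\item At $a\one$ we have $A_l\leq2^{12}$, $B_l\leq1+a$ and $\chi(a)\leq Ca$. The lower bounds follow from $\psi_m\geq\max\{A_m,B_m\}$.

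\item At the origin $A_l\leq2^{12}$ and $B_l=1$, so only the constant piece is active. Now let $y_t=\dots=y_m=0$. For $l>t$ we have $0<A_l\leq(1-\frac1{2m})A_t$, so $A_l$ is inactive. For every $l$, Lemma \ref{lem:N}.1 gives
\[
\max\{A_l,A_m\}\geq8\rho(y_0,y_l)^2\geq2B_l~,
\]
so $B_l$ is inactive. The remaining pieces involve only $y_0,\dots,y_t$.\qedhere
\end{enumerate}
\end{proof}

\subsection{A tree of switches}\label{sub:chain}

Let $n=2^L$ with $L\geq1$. Put $m_0=n$, and for $1\leq i<n$ let $m_i$ be the largest power of two dividing $i$. The map $i\mapsto i+m_i$, familiar from Fenwick trees \cite{Fen}, leads from any index to $n$ in at most $L$ steps. Also $\sum_{i<n}m_i=n+nL/2$. With $s_i=m_i/n$, define on $\reals^{n+1}$
\[
\Phi(y)=y_n^2+\sum_{i=0}^{n-1}s_i^2\,\psi_{m_i}\left(\frac{y_i}{s_i},\frac{y_{i+1}}{s_i},\dots,\frac{y_{i+m_i}}{s_i}\right)~,\qquad G(y)=\Phi(y)-\norm{y}_2^2~.
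\]

\begin{proposition}\label{prop:phi}
For some $C_1\geq1$ that depends only on $k$:
\begin{enumerate}
\item $\nabla^2\Phi(y)[h,h]\geq\frac cL\norm{h}_\infty^2$ and $\norm{\nabla^{k+1}\Phi(y)}\leq Cn^kL^{k+1}$.
\item $\Phi(a\one)\leq a^2+C_1L(1+a)$ for $a\geq0$. Also $\Phi(y)\geq y_0^2/2$, and $\Phi(y)\geq128y_0^2$ if $y_n=0$.
\item If $y_t=\dots=y_n=0$, then $G(z)=G(z_0,\dots,z_t,0,\dots,0)$ for all $z$ near $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any $j$ we have $|h_j|\leq|h_n|+\sum_i(|h_i|-|h_{i+m_i}|)_+$, summing over the at most $L$ steps from $j$ to $n$. Cauchy--Schwarz and Lemma \ref{lem:switch}.1 give the Hessian bound. By Lemma \ref{lem:switch}.2,
\[
\norm{\nabla^{k+1}\Phi}\leq C\sum_is_i^{1-k}(m_iL)^k=Cn^{k-1}L^k\sum_im_i\leq Cn^kL^{k+1}~.
\]
At $a\one$ the $i$-th summand is at most $Cs_i(1+a)$, and $\sum_is_i\leq2L$. All summands are nonnegative, and the lower bounds in item 2 follow by keeping only $y_n^2$ and the summand $i=0$. For item 3, subtract $y_i^2$ from the $i$-th summand and apply Lemma \ref{lem:switch}.4. The result is locally constant if $i\geq t$, and locally depends only on coordinates up to $t$ if $i<t$.
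\end{proof}

\subsection{Embedded function}\label{sub:embed}

By Dvoretzky's theorem, $\ell_q^m$ contains a $\sqrt2$-isomorphic copy of $\ell_2^{n+2}$ once $m$ is large in terms of $n$. So for $d_0\geq(n+1)m$, the space $X$ contains a subspace $E=E_0\oplus\dots\oplus E_n$, where each $E_i$ has dimension $n+2$ and carries a Euclidean norm $\norm{\cdot}_H$, and
\begin{equation}\label{eq:blocks}
\tfrac12\big\|(\norm{e_i}_H)_i\big\|_q\leq\Big\|\sum_ie_i\Big\|\leq\big\|(\norm{e_i}_H)_i\big\|_q\qquad\text{for all }e_i\in E_i~.
\end{equation}
Extend the inner product to $\reals^d$ so that the $E_i$ are orthogonal and $\norm{w}\leq\norm{w}_H$ on $E^\perp$. Since $q\geq2$, the same inequality holds on $E$. Let $P$ be the orthogonal projection onto $E$.

Call a linear functional $\phi_i$ \emph{$i$-admissible} if $\norm{\phi_i}_*\leq2$ and its restriction to $E$ is $\langle v_i,\cdot\rangle_H$ for some $v_i\in E_i$ with $\norm{v_i}_H=1$. Given such $\phi_0,\dots,\phi_n$, let $y(x)=(\phi_0(x),\dots,\phi_n(x))$ and $\gamma=20C_1L$, and define
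\begin{equation}\label{eq:f}
f(x)=G(y(x))-\gamma\phi_0(x)+\frac{n+2}{n+1}\norm{Px}_H^2+5(n+2)^2\norm{x-Px}_H^2~.
\end{equation}
The last two terms do not depend on the $\phi_i$. They may be enormous relative to $\norm{x}^2$, but as $k\geq2$ they do not affect the Lipschitz constant.

\begin{lemma}\label{lem:f}
With respect to $\norm{\cdot}$, the function $f$ is $\bar\lambda$-strongly convex, has a $\bar\mu$-Lipschitz $k$-th derivative, and satisfies $\norm{x^*}\leq\bar D$, where
\[
\bar\lambda=\frac{c}{Ln^{2/q}}~,\qquad\bar\mu=Cn^kL^{k+1}~,\qquad\bar D=\gamma\sqrt{2/\bar\lambda}~.
\]
Furthermore, $f(x)-f(x^*)\geq\bar\lambda\bar D^2/22$ whenever $\phi_n(x)=0$.
\end{lemma}

\begin{proof}
Write $f(x)=\Phi(y(x))-\gamma\phi_0(x)+Q(x)$, where $Q$ is a quadratic form. Decompose $x=\sum_ia_iv_i+e+w$, with $e\in E$ orthogonal to all $v_i$ and $w\in E^\perp$. Then $\norm{y(x)-a}_\infty\leq2\norm{w}_H$, so
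\[
\norm{y(x)}_2^2\leq\frac{n+2}{n+1}\norm{a}_2^2+4(n+1)(n+2)\norm{w}_H^2~.
\]
Hence $Q(x)\geq\norm{e}_H^2+\norm{w}_H^2$. By (\ref{eq:blocks}),
\[
\norm{x}\leq(n+1)^{1/q}\big(\norm{y(x)}_\infty+2\norm{w}_H\big)+\norm{e}_H+\norm{w}_H~,
\]
and so $\norm{x}^2\leq Cn^{2/q}(\norm{y(x)}_\infty^2+Q(x))$. Together with $\norm{y(x)}_\infty\leq2\norm{x}$ and Proposition \ref{prop:phi}.1, this gives $\bar\lambda$ and $\bar\mu$.

We now use Proposition \ref{prop:phi}.2. At $x=\frac\gamma4\sum_iv_i$ we have $y(x)=\frac\gamma4\one$ and $Q(x)=\gamma^2/16$, so
\[
f(x^*)\leq-\gamma^2/8+C_1L(1+\gamma/4)\leq-\gamma^2/10~.
\]
On the other hand, $f(x^*)\geq\min_t(t^2/2-\gamma t)=-\gamma^2/2$ and $f(0)\leq C_1L\leq\gamma^2/2$. Strong convexity gives $\frac{\bar\lambda}2\norm{x^*}^2\leq\gamma^2$. Finally, if $\phi_n(x)=0$ then $f(x)\geq\min_t(128t^2-\gamma t)=-\gamma^2/512$, so $f(x)-f(x^*)\geq\gamma^2/11=\bar\lambda\bar D^2/22$.
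\end{proof}

\subsection{Oracle complexity}\label{sub:oracle}

\begin{lemma}\label{lem:hide}
For every $i$ and every subspace $F\subseteq X$ with $\dim F\leq n+1$, some $i$-admissible functional vanishes on $F$.
\end{lemma}

\begin{proof}
We use the Krein--Krasnoselskii--Milman lemma \cite[Lemma 2.c.8]{LT1}: if $U,V$ are finite-dimensional subspaces of a normed space and $\dim U>\dim V$, then some nonzero $u\in U$ has $\mathrm{dist}(u,V)=\norm{u}$. Let $W=\bigoplus_{j\neq i}E_j$. By (\ref{eq:blocks}), the norm of $e\in E_i$ in $X/W$ is at least $\norm{e}_H/2$. Applying the lemma in $X/W$ gives $e\in E_i$ with $\norm{e}_H=1$ and $\mathrm{dist}(e,F+W)\geq\frac12$. By Hahn--Banach, some $\phi$ vanishes on $F+W$ and has $\phi(e)=1$ and $\norm{\phi}_*\leq2$. On $E$ it equals $\langle v,\cdot\rangle_H$ for some $v\in E_i$ with $\norm{v}_H\geq1$. Take $\phi/\norm{v}_H$.
\end{proof}

\begin{proposition}\label{prop:hide}
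For every algorithm there are admissible $\phi_0,\dots,\phi_n$ such that, when it is run on $f$, we have $\phi_n(x^1)=\dots=\phi_n(x^{n+1})=0$.
\end{proposition}

\begin{proof}
For $t=0,\dots,n$ in turn, once $x^{t+1}$ is known, use Lemma \ref{lem:hide} to choose $\phi_t$ vanishing on $x^1,\dots,x^{t+1}$. The later functionals will also vanish at $x^{t+1}$. By Proposition \ref{prop:phi}.3 and (\ref{eq:f}), near $x^{t+1}$ the final function then agrees with one that is determined by $\phi_0,\dots,\phi_t$. This fixes the oracle's answer, and with it $x^{t+2}$.
\end{proof}

\subsection{Setting $n$ and concluding}\label{sub:finish}

Translate so that $x^1=0$. Since $1/\alpha_q\geq k$, Lemma \ref{lem:f} gives
\[
\frac{\bar\mu\bar D^{k-1}}{\bar\lambda}\leq Cn^{k+(k+1)/q}L^{(5k+1)/2}\leq C(nL^3)^{1/\alpha_q}~.
\]
Let $n$ be the largest power of two for which the right hand side is at most $\kappa$. Then $c\kappa^{\alpha_q}/\log^3\kappa\leq n\leq\kappa$, and the function $x\mapsto\frac{\lambda D^2}{\bar\lambda\bar D^2}f(\bar Dx/D)$ belongs to our class. By Proposition \ref{prop:hide}, the algorithm's first $n+1$ points can be forced to have error at least $\lambda D^2/22$. As $\lambda D^2\geq\epsilon_0$, this exceeds $\epsilon$, which proves the first term of the theorem.

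The second term comes from a standard one-dimensional argument (cf.\ \cite{BWW}). Rescale so that $\lambda=\mu_k=\epsilon_0=1$, and hence $D\geq1$. Choose $v,\phi$ with $\norm{v}=\norm{\phi}_*=\phi(v)=1$, and a Euclidean norm $\norm{\cdot}_H\geq\norm{\cdot}$. The function $g(\phi(x))+\norm{x-\phi(x)v}_H^2$ belongs to our class provided that $g''\geq2$, $|g^{(k+1)}|\leq1$, and $g$ is minimized in $[-1,1]$.

Fix a smooth $b$, compactly supported in $(-1,1)$, with $b(t)=t$ on $[-\frac12,\frac12]$, and a small constant $\beta\leq\frac14$. Start from $g_0(t)=2t^2$, $a_0=0$, $r_0=1$, and set
\[
g_{j+1}(t)=g_j(t)\mp4\beta r_j^{k+1}b\left(\frac{t-a_j}{r_j}\right)~,\qquad r_{j+1}=\beta r_j^k~,\qquad a_{j+1}=a_j\pm r_{j+1}~.
\]
By induction, $g_j'(t)=4(t-a_j)$ on $I_j=(a_j-r_j,a_j+r_j)$, and $I_{j+1}$ lies in the middle half of $I_j$. The two candidates for $I_{j+1}$ are disjoint. Choose one that avoids $\phi(x^{j+1})$, and answer that query using $g_{j+1}$. Later perturbations do not change this answer.

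The derivatives of orders $2,\dots,k+1$ of different perturbations have disjoint interiors of support and are bounded by $C\beta$. So for small $\beta$, every $g_T$ meets the requirements. The error at $x^T$ is at least $2r_T^2\geq\beta^{2k^T}$, which forces $T\geq\log_k\log(1/\epsilon)-C$. The theorem follows, since the larger of the two lower bounds is at least their average.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Subsection \ref{sub:norm} constructs an auxiliary norm. Subsection \ref{sub:halve} uses it to halve the error, and subsection \ref{sub:combine} describes the full algorithm. We rescale so that $\lambda=\mu_k=\epsilon_0=1$ and $\kappa=D^{k-1}$, and write $\delta(x)=f(x)-f(x^*)$.

\subsection{A uniformly convex norm from one Hessian}\label{sub:norm}

Let $r\in[2,\infty)$, $\theta\in[0,1)$ and $B\geq1$. We say that $X$ has property $\mathsf P(r,\theta,B)$ if for every Euclidean norm $\norm{\cdot}_H\geq\norm{\cdot}$ on $X$, there is a norm $\norm{\cdot}_Z$ such that for all $x,a,b$,
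\begin{equation}\label{eq:P}
\norm{x}_Z\leq B\norm{x}^{1-\theta}\norm{x}_H^\theta~,\qquad
\Big\|\frac{a+b}2\Big\|_Z^r+\Big\|\frac{a-b}2\Big\|^r\leq\max\{\norm{a}_Z,\norm{b}_Z\}^r~.
\end{equation}
By convention, every space has $\mathsf P(\infty,0,1)$, with $\norm{\cdot}_Z=\norm{\cdot}$.

The next lemma combines the Gaussian proof of the little Grothendieck inequality with the interpolation of Banach lattices, used as in Pisier \cite{Pis} and Reisner \cite{Rei}.

\begin{lemma}\label{lem:norm}
Let $X$ be a subspace of $\reals^m$ with a $q$-concave unconditional norm, $2\leq q<\infty$. Then $X$ has $\mathsf P(\frac q{1-\theta},\theta,\frac3{\sqrt\theta})$ for every $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
Extend $\sqrt2\norm{\cdot}_H$ to a Euclidean norm $\norm{\cdot}_{H'}\geq\norm{\cdot}$ on $\reals^m$, by making it large on a complement of $X$. Consider the set of $y\in\reals^m$ for which there is a centered Gaussian vector $\zeta$ with
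\[
\mathbb E\norm{\zeta}_{H'}^2\leq1~,\qquad|y_i|\leq\mathbb E|\zeta_i|\quad\text{for all }i~.
\]
The second condition reads $y_i^2\leq\frac2\pi\mathbb E\zeta_i^2$. Both conditions are thus linear in the covariance, so the vectors $(y_i^2)_i$ form a convex set. Consequently our set is the unit ball of a $2$-convex unconditional norm $\norm{\cdot}_Y$. Its elements satisfy $\norm{y}\leq\norm{\mathbb E|\zeta|}\leq\mathbb E\norm{\zeta}\leq1$. Taking $\zeta$ of rank one shows $\norm{x}_Y\leq\sqrt{\pi/2}\norm{x}_{H'}$. So $\norm{\cdot}\leq\norm{\cdot}_Y$ on $\reals^m$, and $\norm{\cdot}_Y\leq2\norm{\cdot}_H$ on $X$.

The Calder\'on product of two unconditional norms is the unconditional norm whose unit ball consists of all $z$ with $|z|\leq|x|^{1-\theta}|y|^\theta$, for some $x,y$ in the respective unit balls. We use three standard facts.
\begin{itemize}
\item The product of a $p_0$-convex and a $p_1$-convex norm is $p$-convex, where $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$. This follows from H\"older's inequality.
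\item The dual of the product is isometrically the product of the duals \cite{Loz}.
\item A norm is $p$-concave if and only if its dual is $\frac p{p-1}$-convex \cite[Proposition 1.d.4]{LT2}.
\end{itemize}
Let $\norm{\cdot}_W$ be the product of $\norm{\cdot}$ and $\norm{\cdot}_Y$. It is $s$-convex with $1/s=1-\theta/2$. Its dual is the product of a $\frac q{q-1}$-convex norm and a $1$-convex norm, so $\norm{\cdot}_W$ is $r$-concave with $r=q/(1-\theta)$. The AM--GM inequality and the definition give
\[
\norm{x}\leq\norm{x}_W\leq\norm{x}^{1-\theta}\norm{x}_Y^\theta~.
\]
We finish with the usual proof of uniform convexity for lattices. For real $a,b$, the two-point inequality \cite[Lemma 1.e.14]{LT2} and $r\geq2$ give
\[
\left(\Big|\frac{a+b}2\Big|^r+(s-1)^{r/2}\Big|\frac{a-b}2\Big|^r\right)^{\frac1r}
\leq\left(\Big|\frac{a+b}2\Big|^2+(s-1)\Big|\frac{a-b}2\Big|^2\right)^{\frac12}
\leq\left(\frac{|a|^s+|b|^s}2\right)^{\frac1s}.
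\]
Apply this coordinatewise and take $W$-norms, using $r$-concavity on the left and $s$-convexity on the right. Since $s-1\geq\theta/2$, we obtain (\ref{eq:P}) for $\norm{\cdot}_Z=\norm{\cdot}_W/\sqrt{s-1}$.
\end{proof}

\subsection{Halving the error}\label{sub:halve}

Let $\mathcal T_x$ be the degree $k$ Taylor polynomial of $f$ at $x$, and let $x^+$ be a global minimizer of
\[
y\mapsto\mathcal T_x(y)+\tfrac2{k+1}\norm{y-x}^{k+1}~.
\]
The following properties of this step are well known (cf.\ \cite{DN,CGM}).

\begin{lemma}\label{lem:step}
Let $\xi=\norm{x^+-x}$ and $g=\nabla f(x^+)$. Then:
\begin{enumerate}
\item $\norm{g}_*\leq3\xi^k$ and $\langle g,x-x^+\rangle\geq\xi^{k+1}$.
\item $(k+1)\delta(x^+)+\xi^{k+1}\leq3\norm{x-x^*}^{k+1}$.
\item $164\,\delta(x^+)\leq(164\,\delta(x))^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Taylor's theorem, the function being minimized lies between $f(y)+\frac1{k+1}\norm{y-x}^{k+1}$ and $f(y)+\frac3{k+1}\norm{y-x}^{k+1}$. So $x^+$ exists, and comparing it with $x^*$ gives item 2. By optimality, $g'=\nabla\mathcal T_x(x^+)$ has $\norm{g'}_*=2\xi^k$ and $\langle g',x-x^+\rangle=2\xi^{k+1}$. Since $\norm{g-g'}_*\leq\xi^k$, item 1 follows. Strong convexity then gives
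\[
\delta(x^+)\leq\tfrac12\norm{g}_*^2\leq41\norm{x-x^*}^{2k}\leq41(2\delta(x))^k~,
\]
which implies item 3.
\end{proof}

The next procedure is a variant of Monteiro--Svaiter acceleration \cite{MS}, in the style of linear coupling \cite{AO}. Each iteration either lowers the function value or cuts the search region with a margin.

\begin{lemma}\label{lem:halve}
Let $X$ have $\mathsf P(r,\theta,B)$. Suppose we are given points $w,o$, a Euclidean norm $\norm{\cdot}_H\geq\norm{\cdot}$, and positive numbers $\Delta,R,K$ with
\[
\delta(w)\leq2\Delta~,\qquad\norm{x^*-o}\leq R~,\qquad\norm{x^*-o}_H\leq KR~.
\]
Put $\bar R=BK^\theta R$ and $N=\lceil(2(6\bar R)^{k+1}/\Delta)^{\alpha_r}\rceil$. Then a point of error at most $\Delta$ can be found with $6N+1$ oracle calls.
\end{lemma}

\begin{proof}
Take $\norm{\cdot}_Z$ from (\ref{eq:P}), so that $\norm{x^*-o}_Z\leq\bar R$. Let $\rho=2\bar RN^{-1/r}$. The choice of $N$ ensures $(3\rho/N)^{k+1}\leq\Delta/(2N)$. Query $w$, set $V=\reals^d$, and repeat the following $3N$ times, stopping early if $V$ becomes empty:
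\begin{itemize}
\item Let $z$ minimize $\norm{z-o}_Z$ over $V$. Query $x=(1-\frac1N)w+\frac1Nz$ and then $x^+$, and let $g=\nabla f(x^+)$.
\item If $f(x^+)\leq f(w)-\frac\Delta{2N}$, replace $w$ by $x^+$ (a \emph{descent}).
\item Otherwise, intersect $V$ with $\{v:\langle g,z-v\rangle\geq\rho\norm{g}_*\}$ (a \emph{cut}).
\end{itemize}
Output $w$. Suppose for contradiction that its error exceeds $\Delta$. Then $\delta(w)>\Delta$ throughout, and there are fewer than $2N$ descents.

We claim that every cut retains $x^*$. By Lemma \ref{lem:step}.1 and convexity,
\begin{align*}
\xi^{k+1}&\leq(1-\tfrac1N)\langle g,w-x^+\rangle+\tfrac1N\langle g,x^*-x^+\rangle+\tfrac1N\langle g,z-x^*\rangle\\
&\leq(1-\tfrac1N)\delta(w)-\delta(x^+)+\tfrac1N\langle g,z-x^*\rangle~.
\end{align*}
If $\langle g,z-x^*\rangle\leq\rho\norm{g}_*$, it follows that
\[
\delta(x^+)\leq\delta(w)-\frac\Delta N+\frac{3\rho}N\xi^k-\xi^{k+1}\leq\delta(w)-\frac\Delta N+\Big(\frac{3\rho}N\Big)^{k+1}\leq\delta(w)-\frac\Delta{2N}~,
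\]
and the iteration is a descent. So at every cut $\langle g,z-x^*\rangle>\rho\norm{g}_*$, which proves the claim and shows that $g\neq0$. In particular $V$ is never empty, and $\norm{z-o}_Z\leq\bar R$ at all times.

If $r=\infty$ there can be no first cut, since $\langle g,o-x^*\rangle\leq R\norm{g}_*$. If $r<\infty$, let $z,z'$ be the minimizers before and after a cut. Then $\norm{z-z'}\geq\rho$, and both $z'$ and $(z+z')/2$ lie in the old set $V$. By (\ref{eq:P}),
\[
\norm{z'-o}_Z^r\geq\norm{z-o}_Z^r+(\rho/2)^r=\norm{z-o}_Z^r+\bar R^r/N~.
\]
So there are at most $N$ cuts, and fewer than $3N$ iterations in total. This is a contradiction.
\end{proof}

\subsection{The full algorithm}\label{sub:combine}

It remains to check that $x^*$ is not too far away in the Hessian norm, however large the Hessian is.

\begin{lemma}\label{lem:hess}
For every point $o$, we have $\nabla^2f(o)[x^*-o,x^*-o]\leq C(\delta(o)+\norm{x^*-o}^{k+1})$.
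\end{lemma}

\begin{proof}
The left hand side is $\pi''(0)$, where $\pi(t)=\mathcal T_o(o+t(x^*-o))-f(x^*)$ is a polynomial of degree at most $k$. On the segment from $o$ to $x^*$ we have $0\leq\delta\leq\delta(o)$. Hence $|\pi|\leq\delta(o)+\norm{x^*-o}^{k+1}$ on $[0,1]$, and Markov's inequality for polynomials gives the claim.
\end{proof}

\begin{proposition}\label{prop:upper}
If $X$ has $\mathsf P(r,\theta,B)$, then $T(X)\leq CB^2\kappa^{\alpha_r+3\theta}+\log_k\log(\epsilon_0/\epsilon)$.
\end{proposition}

\begin{proof}
Start from $w^1=(x^1)^+$. By Lemma \ref{lem:step}.2, $\delta(w^1)\leq D^{k+1}$ and $\norm{w^1-x^*}\leq3D$. Apply Lemma \ref{lem:halve} successively with $\Delta=2^{-j}D^{k+1}$, $j=1,2,\dots$, ending with the first $\Delta\leq1/(164e)$. In each stage take
\[
R=3\min\{D,\sqrt\Delta\}~,\qquad\norm{h}_H^2=\nabla^2f(o)[h,h]~,
\]
where $o=w^1$ if $\Delta\geq D^2$, and $o$ is the current point $w$ otherwise. In both cases $\norm{x^*-o}\leq R$, and strong convexity gives $\norm{\cdot}_H\geq\norm{\cdot}$. Since $\delta(o)\leq D^{k+1}$ and $c\leq R\leq3D$, Lemma \ref{lem:hess} allows us to take $K=CD^{(k+1)/2}\leq C\kappa^{3/2}$. Using $(k+1)\alpha_r\leq\frac32$, the stage costs at most
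\[
C+CB^2\kappa^{3\theta}\min\left\{D^{k+1}/\Delta,\ \Delta^{(k-1)/2}\right\}^{\alpha_r}
\]
calls. The minimum equals $\kappa$ at $\Delta=D^2$ and decays geometrically on both sides. There are at most $C\log\kappa$ stages, so together they cost at most $CB^2\kappa^{\alpha_r+3\theta}$ calls.

From then on, iterate $x\mapsto x^+$. By Lemma \ref{lem:step}.3, the error after $t$ further steps is at most $\exp(-k^t)$.
\end{proof}

For $q=\infty$, Theorem \ref{thm:upper} follows from $\mathsf P(\infty,0,1)$. For $q<\infty$, apply Lemma \ref{lem:norm} with $\theta=1/\log\kappa$. Then $B^2=9\log\kappa$, $\alpha_r\leq\alpha_q+\theta$ and $\kappa^{4\theta}=e^4$, and Proposition \ref{prop:upper} gives the theorem.

\appendix

\section{Proofs of Corollary \ref{cor} and Theorems \ref{thm:growth} and \ref{thm:schatten}}\label{app}

\begin{proof}[Proof of Corollary \ref{cor}]
By the Maurey--Pisier theorem \cite{MP}, an infinite-dimensional space of cotype index $q$ contains almost isometric copies of $\ell_q^m$ for every $m$. After a small perturbation, such a copy lies in some $X_d$, and Theorem \ref{thm:lower} gives the lower bound.

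If $q=\infty$, Theorem \ref{thm:upper} applies directly. Otherwise fix $q'>q$. A Banach lattice of cotype less than $q'$ is $q'$-concave up to a constant \cite[Section 1.f]{LT2}, and so has an equivalent lattice norm that is $q'$-concave in our sense \cite[Proposition 1.d.8]{LT2}. Passing to this norm changes $\kappa$ and $\epsilon_0$ by factors independent of $d$. Apply Theorem \ref{thm:upper} and let $q'\downarrow q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Let $m=d_0(\kappa)$ and $d\geq2^m$, and take $x^1=0$. Let $\Pi:\ell_1^d\to\ell_\infty^m$ be a linear map that sends the standard basis onto $\{\pm1\}^m$. It maps the unit ball onto the unit ball. If $f$ belongs to our class on $\ell_\infty^m$, then $f\circ\Pi$ is convex with a $\mu_k$-Lipschitz $k$-th derivative, and
\[
\mathrm{dist}\big(x,\arg\min f\circ\Pi\big)=\norm{\Pi x-x^*}_\infty~.
\]
So $f\circ\Pi$ has quadratic growth with parameter $\lambda$, and a minimizer within distance $D$. A query to $f\circ\Pi$ can be answered with one query to $f$. The claim follows from Theorem \ref{thm:lower} with $q=\infty$.
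\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schatten}]
In this proof $\norm{\cdot}_p$ is the Schatten norm. The space contains $\ell_p^d$ (the diagonal) and $\ell_2^d$ (a row), so the lower bound follows from Theorem \ref{thm:lower}. For $p=\infty$, the upper bound is Theorem \ref{thm:upper}. For $1<p<\infty$ and $q=\max\{p,2\}$, real or complex matrices satisfy \cite{BCL}
\begin{equation}\label{eq:bcl}
\Big\|\frac{a+b}2\Big\|_p^q+\min\{1,p-1\}\Big\|\frac{a-b}2\Big\|_p^q\leq\max\{\norm{a}_p,\norm{b}_p\}^q~.
\end{equation}
This gives $\mathsf P(q,0,B)$ with $B$ depending only on $p$, and Proposition \ref{prop:upper} applies.

For $p=1$ it suffices to establish $\mathsf P(2,\theta,B_\theta)$ for each $\theta\in(0,1)$, with $B_\theta$ independent of $d$. Let $\norm{\cdot}_H\geq\norm{\cdot}_1$ be Euclidean. The dual of its complexification satisfies $\norm{u}_{H^*}^2\leq2\norm{u}_\infty^2$. By the noncommutative little Grothendieck inequality \cite{Haa}, there are density matrices $\sigma_1,\sigma_2$ with
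\[
\norm{u}_{H^*}^2\leq2\,\mathrm{tr}(\sigma_1u^*u)+2\,\mathrm{tr}(\sigma_2uu^*)~.
\]
Let $\sigma=\frac13(\sigma_1+\sigma_2+I/d)$ and $J_\beta u=\sigma^\beta u+u\sigma^\beta$. Then $\norm{u}_{H^*}\leq\sqrt6\norm{J_{1/2}u}_2$. So a matrix $x$, viewed as a functional of $u$, has norm at most $\norm{x}_1$ with respect to $\norm{u}_\infty$, and at most $\sqrt6\norm{x}_H$ with respect to $\norm{J_{1/2}u}_2$.

By a theorem of Ricard and Xu \cite{RX}, the complex interpolation norm with parameter $\theta$ between these two norms of $u$ is equivalent to $\norm{J_{\theta/2}u}_{2/\theta}$. The constants depend only on $\theta$. (The theorem holds in every semifinite algebra, so applying it to a direct sum of matrix algebras with a finite trace gives uniformity in $d$ and $\sigma$.) With $1/s=1-\theta/2$, we obtain
\[
\tfrac12\norm{x}_1\leq\norm{J_{\theta/2}^{-1}x}_s\leq C_\theta\norm{x}_1^{1-\theta}\norm{x}_H^\theta~,
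\]
by H\"older's inequality on the left, and by interpolation and duality on the right. By (\ref{eq:bcl}) with $p=s$, the norm $\norm{x}_Z=\frac2{\sqrt{s-1}}\norm{J_{\theta/2}^{-1}x}_s$ satisfies (\ref{eq:P}) with $r=2$. Proposition \ref{prop:upper} gives the exponent $\alpha_2+3\theta$ for every $\theta\in(0,1)$, as required.
\end{proof}

\end{document}
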